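# Gated Hebbian Rules with Noisy Plasticity: A Bandwidth Law for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**In the error-gated Hebbian rule (EGHR) and other three-factor rules, neurons are coordinated only by a broadcast signal, the gate. We determine, up to logarithmic factors, how much information the gate must carry for independent component analysis (ICA). We consider whitened mixtures of $M$ bounded independent sources and polynomially many randomly initialized neurons. Plasticity is linear in presynaptic activity and reads pre- and postsynaptic activity with an arbitrarily small, fixed noise. For unskewed sources with nonzero kurtosis and a sample size $T$ between $M$ and $M^3$, each extracted source costs $(M^3/T)^{1/2}$ broadcast bits. The lower bound holds for every postsynaptic nonlinearity and every gate of at most $M/\log^3M$ bits per sample, even one supplied by a teacher who knows the sources. It is attained when the gate circuit knows the mixing matrix roughly. With one bit per sample, the optimal learning time is therefore $M^{5/3}$, or $M^{2-1/(k-1)}$ if the first non-Gaussian cumulant has order $k$. Without a teacher, a network gated by a one-bit version of the energy signal of the EGHR-β, under a prescribed schedule, extracts every source whose kurtosis is bounded away from $0$ and $-2$ in about $M^2$ samples.**

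A synapse that takes part in blind source separation has access to the two neurons it connects and perhaps to a diffuse modulatory signal. Isomura and Toyoizumi showed that this can be enough. Their EGHR multiplies a Hebbian term by one global error signal and performs ICA without lateral connections[1]. Their EGHR-β adds a term for principal component analysis (PCA), gated by the difference between output and input energy, and was proposed for large-scale parallel computation[2]. Both are three-factor rules[3,4], as is a later ICA network with lateral connections[5]. The analyses of these ICA rules describe fixed points, optima and stability. They leave open how far a single broadcast signal can serve a growing number of neurons.

The cost of scalar feedback has been studied mainly in supervised learning. There are learning curves for perturbation rules[6], estimates of the information carried by a learning channel[7], and lower bounds for optimization from function values[8]. Lower bounds are also known for estimation with limited memory or communication[9,10]. These results do not settle the question for ICA. Every neuron receives the whole input, and $O(M)$ inputs already determine the mixing matrix approximately[11], so the information need not pass through the gate. Indeed, gradient learning by a neuron with no gate finds a symmetric non-Gaussian source after about $M^3$ samples[12–15]. Smoothing lowers this to about $M^2$ when only one direction is non-Gaussian[14]. To our knowledge, no lower bound has been available for Hebbian learning with an arbitrary gate.

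Here, we find the rate at which broadcast bits can be exchanged for samples, for bounded whitened sources and noisy plasticity. The lower bound is unconditional and applies equally to error signals, rewards and teaching signals. We also show that the energy signal of the EGHR-β, reduced to one bit, reaches the sample size that is thought to limit efficient unsupervised algorithms[11].

We first define the class of rules. We then state the lower bound, the matching upper bound and the unsupervised construction. All proofs are given in Methods.

## Results

**Gated Hebbian rules.** The sources $\mathbf s=(s_1,\dots,s_M)^T$ are independent, with zero mean, unit variance and $|s_j|\le s_{\max}$. Fix an integer $k\ge3$ such that their cumulants of orders $3,\dots,k-1$ vanish. Thus $k=3$ is always allowed, and $k=4$ is allowed for unskewed sources. We write $\kappa_j^{(k)}$ for the $k$th cumulant of $s_j$ and $\kappa_j\equiv\kappa_j^{(4)}$ for its kurtosis.

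The inputs $\mathbf x_t=A\mathbf s_t$ are independent over time and whitened, so that $A=(\mathbf a_1,\dots,\mathbf a_M)$ is orthogonal. There are $N$ neurons with outputs $u_i=\mathbf w_i\cdot\mathbf x$. Source $j$ is *extracted* if $\mathrm{corr}(u_i,s_j)^2>1/2$ for some $i$ at the end of learning. We write $\langle\bullet\rangle$ for expectation and $\ell\equiv\log M$.

The plasticity mechanism reads the post- and presynaptic activities as

$$\tilde u_{it}\equiv u_{it}+\sigma|\mathbf w_i|\eta_{it},\qquad \tilde{\mathbf x}_{it}\equiv\mathbf x_t+\sigma\boldsymbol\xi_{it},\tag{1}$$

where $\eta_{it}$ and $\boldsymbol\xi_{it}$ are independent standard Gaussian noises and $\sigma>0$ is fixed.

Time is divided into blocks, during which the weights are constant. Blocks of length one give ordinary online learning. The *history* at the start of a block consists of $A$ and every random variable generated so far, including auxiliary randomness. From the history, a rule chooses the length of the block. For each sample in it, the rule also chooses the conditional distribution of a finite-valued gate $\gamma_t$ given $\mathbf x_t$. The gate may thus depend on the current sources and on all current outputs. At the end of the block,

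$$\mathbf w_i\leftarrow c_i\mathbf w_i+\sum_{t\in\text{block}}f_{it}\,\tilde{\mathbf x}_{it}.\tag{2}$$

The scalars $c_i$ and $f_{it}$, not all zero, are arbitrary measurable functions of the history and of the neuron's own record $(\gamma_t,\tilde u_{it})_{t\in\text{block}}$.

We call this a *gated Hebbian rule*. It uses at most $B$ bits if the mutual informations $I(\mathbf x_t;\gamma_t)$ of the chosen gate distributions always sum to at most $B$. This sum never exceeds the number of bits actually broadcast.

The class contains the noisy versions of the EGHR, the EGHR-β and reward-modulated Hebbian rules, with their global factors sent at finite precision. Weight normalization, sliding thresholds and adaptive learning rates cost nothing, because they depend only on the history.

**The cost of a source.** Define

$$b(T)\equiv M\min\left\{1,\ (M/T)^{1/(k-2)}\right\}.\tag{3}$$

In all statements, $M$ is sufficiently large and $k$, $s_{\max}$, $\sigma$, $K$ and $\kappa_0\in(0,1]$ are fixed. Constants may depend on these parameters.

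**Theorem 1.** *Let $N\le M^K$ neurons start from independent isotropic Gaussian weights. Consider any gated Hebbian rule that uses at most $T$ samples and $B$ bits, with gate messages of at most $M/\ell^3$ bits each. If $b(T)\ge\ell^3$, then with probability at least $1-1/M$,*

$$\#\{\text{extracted sources}\}\le C\ell^8\,\frac{B}{b(T)}.\tag{4}$$

For $B=0$, no source is extracted within $M^{k-1}/\ell^{3(k-2)}$ samples. Since the history is free, this remains true under unlimited neuron-specific feedback about past performance.

The proof has two obstacles to overcome. First, one message could tell different things to different neurons, because each combines it with its own activity. Postsynaptic noise prevents this, as we show with an averaging argument borrowed from the area theorem of coding theory[16]. Second, a gate can raise a correlation by cancelling the irrelevant part of a weight vector. We show that it can do so only inside one low-dimensional subspace, and that presynaptic noise keeps most neurons away from that subspace.

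**Attaining the bound.** The gate need not teach a source completely. It can give a neuron a small bias, which ungated nonlinear Hebbian learning[13,17] then amplifies.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $M\ell^{2k+10}\le T\le M^{k-1}$ and $n_1\equiv\lceil b(T)\ell^{2k+10}\rceil$. Suppose that, for each of $J$ sources with $|\kappa_j^{(k)}|\ge\kappa_0$, the gate circuit holds a unit vector within distance $c_0$ of $\pm\mathbf a_j$. For every integer $R\ge1$, some gated Hebbian rule with $J$ neurons extracts these sources with probability at least $1-1/M$. It uses at most $R$ bits per sample, $Jn_1$ bits in total, and $T+\lceil J/R\rceil n_1$ samples. The final angular errors are at most $\ell^{k+3}\sqrt{M/T}$.*

With $R=\lfloor M/\ell^3\rfloor$, the number of samples is $O(T\ell^3)$. Hence $b(T)$ is the exact cost of a source, up to logarithmic factors. Fixing the bandwidth instead gives the optimal learning time.

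**Corollary.** *In the setting of Theorem 1, let $|\kappa_j^{(k)}|\ge\kappa_0$ for all $j$. Let the gate, which may depend on $A$, carry $R$ bits per sample, where $1\le R\le M/\ell^3$. Up to factors polynomial in $\ell$, the least number of samples with which a gated Hebbian rule extracts all sources with probability at least $1/2$ is*

$$T^*=M\,(M/R)^{(k-2)/(k-1)}.\tag{5}$$

For example, one bit per sample gives $T^*=M^{3/2}$ for skewed sources and $T^*=M^{5/3}$ for uniform sources. Nearly one bit per neuron is needed to approach $T^*=M$.

For $k=4$, the teacher can be replaced by computation. When all kurtoses are bounded away from zero, Auddy and Yuan[11, Theorem 2.3] estimate every $\mathbf a_j$ to within angle $O(\sqrt{M/n})$ from $n\ge CM$ samples, with probability at least $1-e^{-M}$. Equation (5) is therefore also the optimum among unsupervised gates, although their estimator is computationally prohibitive.

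**An unsupervised one-bit gate from the EGHR-β.** A realistic gate is a simple function of pooled activity. For a layer $\mathbf v=V\mathbf x$, the PCA term of the EGHR-β is gated by[2]

$$\mathcal E\equiv\tfrac12\left(|\mathbf v|^2-\langle|\mathbf v|^2\rangle\right)-\tfrac12\left(|\mathbf x|^2-\langle|\mathbf x|^2\rangle\right).\tag{6}$$

We round $\mathcal E$ at random to $\gamma=\pm1$, so that it sets only the sign of plasticity.

**Theorem 3.** *Let $A$ be orthogonal. Let the sources be independent, with zero mean, unit variance and $\langle|s_j|^p\rangle^{1/p}\le s_{\max}p$ for all $p\ge2$. No other condition on their cumulants is needed. There is a network of $O(M\ell^4)$ neurons obeying Eq. (2), in which every $f_{it}$ is a prescribed multiple of $\gamma_t\tilde u_{it}$ and $\gamma_t$ is the one-bit rounding of Eq. (6) for one of its layers. Its design depends only on $M$, $\kappa_0$ and $s_{\max}$. After $O(M^2\ell^{26})$ samples, with probability at least $1-1/M$, every source with $|\kappa_j|\ge\kappa_0$ and $\kappa_j\ge-2+\kappa_0$ is extracted with angular error $O(1/\ell)$.*

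The hypothesis allows uniform, Laplace and Gaussian components in the same mixture. In particular, super-Gaussian sources are extracted from Gaussian noise, a case in which the EGHR-β can be unstable[2].

The exponent 2 is likely to be optimal for efficient gates. Over a class of ICA models with bounded moments, estimators that are polynomials of degree $O(\ell)$ need at least $cM^2/\ell^{10}$ samples[11, Theorem 2.4]. About $M^2$ samples were known to suffice for a non-local algorithm[11]. The point of Theorem 3 is that local synapses and one broadcast bit achieve the same exponent.

The construction exploits the kurtosis dependence of the PCA term[2,18]. Near $V^TV=I$, this term performs a power iteration on matrices. The iteration isolates combinations of the projectors $\mathbf a_j\mathbf a_j^T$, which are Cardoso's eigenmatrices[19]. The energy signal then steers a second group of neurons to individual sources. Related ideas are random slicing of the cumulant tensor[11] and matrix-valued online learning for tensor PCA[20].

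## Discussion

The bandwidth law shows both the value and the limit of a global factor. For uniform sources, one broadcast bit per sample lowers the optimal exponent of the learning time from at least $3$ to $5/3$, and a pooled energy signal already achieves $2$. However, no error function, reward or postsynaptic nonlinearity can go below $5/3$ while the gate has polylogarithmic precision. Timing also matters: only information that reaches a synapse before the corresponding input is consolidated counts toward $B$.

Several restrictions remain. Theorem 1 assumes bounded sources, whitened inputs, random initial weights and updates linear in presynaptic activity. It does not cover instantaneous lateral interactions that bypass the gate. Its constant deteriorates as $\sigma\to0$, and we do not know whether the law holds for noiseless plasticity.

Theorem 3 concerns a network built from the PCA term, and it makes no claim about the EGHR-β with a constant learning rate. The network needs a schedule and a precise computation of the energy difference before rounding. Some of its surplus neurons may remain mixtures. The logarithmic exponents have not been optimized.

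In summary, within this class of noisy rules, a broadcast signal must spend about $b(T)$ bits on each source, and local Hebbian plasticity can do the rest.

## Methods

We first describe what one gate value can tell a neuron. We then record two maximal inequalities and prove Theorem 1. Finally, we give the two constructions.

Here $\|\bullet\|_p$ is the $L^p$ norm, $\|\bullet\|$ the operator norm and $\|\bullet\|_F$ the Frobenius norm. "With high probability" means that the failure probability can be made smaller than any fixed power of $1/M$ by enlarging constants. We take union bounds over polynomially many events without comment. For Theorems 1 and 2 we rotate coordinates so that $A=I$, which leaves Eqs (1) and (2) unchanged in distribution.

**What a gate tells a neuron.** It is essential below that $h_j$ and $\Sigma$ are the same for all neurons.

**Lemma 1.** *For each conditional distribution of $\gamma$ given $\mathbf s$, there are numbers $h_j\ge0$ and a matrix $\Sigma\succeq0$ with*

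$$\sum_jh_j\le C\,I(\mathbf s;\gamma),\qquad\Sigma_{jj}\le Ch_j,\tag{7}$$

*such that the following holds. For every unit vector $\mathbf w$ and $\tilde u=\mathbf w\cdot\mathbf s+\sigma\eta$,*

$$\langle\mathbf s\mid\gamma,\tilde u\rangle=\alpha\mathbf w+\mathbf d+\boldsymbol\rho,\tag{8}$$

*where $\alpha$, $\mathbf d$ and $\boldsymbol\rho$ are functions of $(\gamma,\tilde u)$ satisfying*

$$\langle\mathbf d\mathbf d^T\rangle\preceq\Sigma,\qquad|d_j|\le s_{\max},\qquad\langle\rho_j^2\rangle\le Cw_j^2\left(h_j+w_j^{2(k-2)}\right).\tag{9}$$

*Moreover, $\|\alpha\|_p\le C_p$ and $\|\rho_j\|_p\le C_p|w_j|$ for every finite $p\ge2$.*

*Proof.* Let $\mathbf y=\mathbf s+\sigma\boldsymbol\eta'/\sqrt2$, and realize $\tilde u$ as $\mathbf w\cdot\mathbf y+\sigma\eta''/\sqrt2$, with independent standard Gaussian noises. This preserves the law of $(\mathbf s,\gamma,\tilde u)$. Let $\mathbf y_{-j}$ omit coordinate $j$, and define

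$$h_j\equiv I(s_j;\gamma,\mathbf y_{-j}),\qquad\hat s_j\equiv\langle s_j\mid\gamma,\mathbf y_{-j}\rangle,\qquad\Sigma\equiv\langle\hat{\mathbf s}\hat{\mathbf s}^T\rangle.$$

By Pinsker's inequality, every bounded function $\varphi$ with $\langle\varphi(s_j)\rangle=0$ satisfies

$$\big\|\langle\varphi(s_j)\mid\gamma,\mathbf y_{-j}\rangle\big\|_2^2\le2\|\varphi\|_\infty^2h_j.\tag{10}$$

In particular, $\Sigma_{jj}\le Ch_j$.

Because $s_j$ is bounded, the density of $y_j$ given $s_j$ dominates $\varepsilon$ times the uniform density on $[-1,1]$, for a constant $\varepsilon>0$. Hence $y_j$ can be generated from a copy $s_j^\circ$ of $s_j$ that is erased with probability $\varepsilon$, independently of everything else. For any fixed set $S$, independence of the sources gives

$$I(\mathbf s;\gamma)\ge I(\mathbf s_S;\gamma,\mathbf s_{S^c})\ge\sum_{j\in S}I(s_j;\gamma,\mathbf s_{S^c}).$$

Averaging over the erased set $S$ and using data processing, we obtain

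$$I(\mathbf s;\gamma)\ge\varepsilon\sum_jI(s_j;\gamma,\mathbf s^\circ_{-j})\ge\varepsilon\sum_jh_j.$$

This proves Eq. (7).

Set $\alpha\equiv\langle\eta\mid\gamma,\tilde u\rangle/\sigma$ and $\mathbf d\equiv\langle\hat{\mathbf s}\mid\gamma,\tilde u\rangle$, and define $\boldsymbol\rho$ by Eq. (8). The bounds on $\alpha$ and $\mathbf d$ follow from Jensen's inequality.

To bound $\rho_j$, test it against a bounded function $f(\gamma,\tilde u)$. Put $v\equiv\sum_{j'\ne j}w_{j'}y_{j'}$. Given $(\mathbf s,\gamma,\mathbf y_{-j})$, the variable $\tilde u$ is Gaussian with mean $v+w_js_j$ and variance $\sigma_j^2\equiv\sigma^2(1+w_j^2)/2$. Let $F$ be the convolution of $f(\gamma,\bullet)$ with the centered Gaussian of this variance. Both $\langle f\eta\rangle/\sigma$ and $\langle F'(v+w_js_j)\rangle$ equal the derivative of $\langle f(\gamma,\tilde u+\delta)\rangle$ at $\delta=0$. Also, $\langle(s_j-\hat s_j)F(v)\rangle=0$. Therefore

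$$\langle f\rho_j\rangle=\Big\langle(s_j-\hat s_j)\big(F(v+w_js_j)-F(v)\big)-w_jF'(v+w_js_j)\Big\rangle.\tag{11}$$

Shifting the Gaussian by $\delta$ multiplies its density by $\exp(\delta g/\sigma_j-\delta^2/2\sigma_j^2)$, where $g$ is standard Gaussian. For $|\delta|\le s_{\max}$, each $\delta$-derivative of this factor has bounded moments of every order. With $1/p+1/p'=1$, Hölder's inequality gives

$$\sup_{0\le\theta\le1}|F^{(r)}(v+\theta w_js_j)|\le C_p\big\langle|f|^{p'}\mid\mathbf s,\gamma,\mathbf y_{-j}\big\rangle^{1/p'}\qquad(r\le k-1).\tag{12}$$

Thus $|\langle f\rho_j\rangle|\le C_p|w_j|\|f\|_{p'}$, which is the $L^p$ bound by duality.

Now take $p=2$. The term containing $\hat s_j$ in Eq. (11) has absolute value at most $C|w_j|\sqrt{h_j}\|f\|_2$. By Taylor's formula and Eq. (12), the other terms sum to

$$\sum_{r=1}^{k-2}\frac{w_j^r}{r!}\Big\langle(s_j^{r+1}-rs_j^{r-1})F^{(r)}(v)\Big\rangle+O\left(|w_j|^{k-1}\|f\|_2\right).$$

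The moments of $s_j$ are Gaussian up to order $k-1$, so each polynomial $s_j^{r+1}-rs_j^{r-1}$ has mean zero. Since $F^{(r)}(v)$ is a function of $(\gamma,\mathbf y_{-j})$, Eqs (10) and (12) bound each expectation by $C\sqrt{h_j}\|f\|_2$. Duality gives the last bound in Eq. (9). ∎

**Two maximal inequalities.** The first says that adaptive forgetting cannot make noise accumulate.

**Lemma 2.** *The following hold with high probability, uniformly over polynomially many steps.*

*(a) Let $X_{n+1}=c_nX_n+Y_n$, where $X_n$ and $c_n\in[-1,1]$ are adapted to a filtration $(\mathcal G_n)$. If $\langle e^{\pm Y_n/v}\mid\mathcal G_n\rangle\le e^{1-|c_n|}$ and $|X_0|\le Cv\ell$, then $|X_n|\le C'v\ell$.*

*(b) Let $X_t$ be matrices of size at most $M$, adapted to $(\mathcal F_t)$, with $0\preceq X_t\preceq vI$. Then*

$$\sum_{t\le\tau}X_t\preceq2\sum_{t\le\tau}\langle X_t\mid\mathcal F_{t-1}\rangle+Cv\ell I.$$

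*Proof.* (a) Put $\Phi_n\equiv\cosh(X_n/v)$. By convexity of $\log\cosh$,

$$\langle\Phi_{n+1}\mid\mathcal G_n\rangle\le e^{1-|c_n|}\Phi_n^{|c_n|}\le\Phi_n+e.$$

Apply the maximal inequality to the nonnegative supermartingale $\Phi_n+e(n_{\max}-n)$.

(b) This is Tropp's argument[22]. For symmetric matrices, with $H$ fixed, $\langle\mathrm{tr}\exp(H+X)\rangle\le\mathrm{tr}\exp(H+\log\langle e^X\rangle)$. Also, $\log\langle e^{X_t/v}\mid\mathcal F_{t-1}\rangle\preceq2\langle X_t\mid\mathcal F_{t-1}\rangle/v$. Hence $\mathrm{tr}\exp\big(v^{-1}\sum_{t\le\tau}(X_t-2\langle X_t\mid\mathcal F_{t-1}\rangle)\big)$ is a supermartingale with initial value at most $M$. Apply the maximal inequality again. ∎

**Proof of Theorem 1.** Condition on the history, and apply Lemma 1 to each sample $t$ and each neuron. Use the neuron's current unit weight vector $\hat{\mathbf w}_t$, and divide $\tilde u_t$ by the weight norm. We suppress the neuron index and write

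$$\mathbf s_t=\alpha_t\hat{\mathbf w}_t+\mathbf d_t+\boldsymbol\rho_t+\mathbf z_t.\tag{13}$$

Given the history and this neuron's record for a block, the residuals $\mathbf z_t$ of that block are independent and centered. Each coordinate of $\mathbf z_t$ lies in an interval of length $2s_{\max}$.

Let $H_j\equiv\sum_th_{tj}$ and $\bar\Sigma\equiv\sum_t\Sigma_t$, summed over the whole run. These random quantities are common to all neurons, and

$$\sum_jH_j\le CB,\qquad\bar\Sigma_{jj}\le CH_j.\tag{14}$$

*Step 1: Single samples.* Put $\Lambda\equiv M/\ell^3$. Let $\pi$ be the joint density of $(\gamma_t,\tilde u_t)$ with respect to counting and Lebesgue measure. Call the sample *regular* if $\pi(\gamma_t,\tilde u_t)\ge e^{-2\Lambda}$. An irregular sample has probability at most $\Pr(|\tilde u_t|>M)+2M\,2^\Lambda e^{-2\Lambda}$, so all samples are regular with high probability.

For a regular sample, the posterior of $\mathbf s_t$ has density at most $Ce^{2\Lambda}$ relative to the prior. Under the prior, Hoeffding's lemma gives $\langle\exp((\mathbf e\cdot\mathbf s)^2/4s_{\max}^2)\rangle\le\sqrt2$ for every unit vector $\mathbf e$. By Jensen's inequality, the posterior mean of $\exp((\mathbf e\cdot\mathbf s)^2/(4s_{\max}^2\Lambda))$ is at most a constant. Consequently,

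$$|\langle\mathbf s_t\mid\gamma_t,\tilde u_t\rangle|^2\le C\Lambda,\qquad\langle e^{\mathbf v\cdot\mathbf z_t}\mid\gamma_t,\tilde u_t\rangle\le e^{C\Lambda|\mathbf v|^2}\quad\text{for all }\mathbf v.\tag{15}$$

The $L^p$ bounds in Lemma 1 give $|\alpha_t|\le M^{1/4}$ and $|\rho_{tj}|\le M^{1/4}|\hat w_{tj}|$ with high probability. By Eq. (8), it follows that $|\mathbf d_t|^2\le C\Lambda$.

*Step 2: Decomposition of the weights.* Only directions matter, so we track a positive multiple of each weight vector, starting from $\sigma\boldsymbol\xi_0$ with $\boldsymbol\xi_0$ standard Gaussian. Insert Eq. (13) into Eq. (2), absorb the $\alpha_t$ terms into the decay coefficient, and rescale. Each block then has the form

$$\mathbf w\leftarrow c\,\mathbf w+\sum_tf_t(\sigma\boldsymbol\xi_t+\mathbf z_t+\mathbf d_t+\boldsymbol\rho_t),\qquad c^2+\sum_tf_t^2=1.$$

The coefficients are still functions of the history and the neuron's record. At every block boundary, therefore,

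$$\mathbf w=\sigma\boldsymbol\zeta+\mathbf Z+\mathbf D+\mathbf Q,\tag{16}$$

where $\boldsymbol\zeta\equiv\sum_{t\ge0}\omega_t\boldsymbol\xi_t$ and $(\mathbf Z,\mathbf D,\mathbf Q)\equiv\sum_{t\ge1}\omega_t(\mathbf z_t,\mathbf d_t,\boldsymbol\rho_t)$. The sums run over past samples, and the random coefficients satisfy $\sum_{t\ge0}\omega_t^2=1$.

*Step 3: The noise terms.* With high probability, for all neurons at all block boundaries,

$$|\zeta_j|+|Z_j|\le C\ell,\qquad\big||\boldsymbol\zeta|^2-M\big|\le C\ell\sqrt M,\qquad|\boldsymbol\zeta\cdot\mathbf Z|\le C\ell\sqrt{\Lambda M}=o(M).\tag{17}$$

In addition, for distinct neurons $i$ and $i'$ observed at any two block boundaries,

$$|\boldsymbol\zeta_i\cdot\boldsymbol\zeta_{i'}|\le C\ell\sqrt M.\tag{18}$$

Each bound is an application of Lemma 2(a), whose initial condition holds with high probability. Put $q\equiv1-c^2\le2(1-|c|)$. Given the history and the record, one block gives

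$$\boldsymbol\zeta'=c\boldsymbol\zeta+\sqrt q\,\mathbf g,\qquad\mathbf Z'=c\mathbf Z+\sum_tf_t\mathbf z_t,$$

where $\mathbf g$ is standard Gaussian and independent of the $\mathbf z_t$. Whenever a side condition below fails, we freeze the process under study. The resulting bounds and Step 1 show that, with high probability, this never happens.

- For $\zeta_j$, take $v=1$. For $Z_j$, take $v=s_{\max}$ and use Hoeffding's lemma.

- For $|\boldsymbol\zeta|^2-M$, the multiplier is $c^2$ and the increment is $Y=2c\sqrt q\,\boldsymbol\zeta\cdot\mathbf g+q(|\mathbf g|^2-M)$. While $|\boldsymbol\zeta|^2\le2M$, we have $\langle e^{\pm Y/v}\rangle\le e^{CqM/v^2}$ for $v\ge\sqrt M$. Take $v=C\sqrt M$.

- For $\boldsymbol\zeta\cdot\mathbf Z$, the multiplier is $c^2$ and $Y=c\sqrt q\,\mathbf g\cdot\mathbf Z+\boldsymbol\zeta'\cdot\sum_tf_t\mathbf z_t$. Suppose that the block is regular, $|\boldsymbol\zeta|^2\le2M$ and $|\mathbf Z|^2\le\Lambda M$. By Eq. (15), averaging $e^{\pm Y/v}$ over the $\mathbf z_t$ leaves at most $\exp\big(\pm c\sqrt q\,\mathbf g\cdot\mathbf Z/v+Cq\Lambda(M+|\mathbf g|^2)/v^2\big)$. For $v\ge\sqrt{\Lambda M}$, averaging over $\mathbf g$ then gives at most $e^{Cq\Lambda M/v^2}$. Take $v=C\sqrt{\Lambda M}$.

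- For Eq. (18), fix the two block indices and freeze each vector after its own index. Condition on both records and update the vectors one after the other. Each increment is $\sqrt q\,\mathbf g\cdot\boldsymbol\zeta$, where $\boldsymbol\zeta$ is the other vector. While its squared norm is at most $2M$, we may take $v=\sqrt{2M}$.

*Step 4: The drift terms.* Apply Lemma 2(b), sample by sample, to $\mathbf d_t\mathbf d_t^T$, $d_{tj}^2$ and $(\rho_{tj}/\hat w_{tj})^2$, with $0/0\equiv0$. Truncate these variables at the levels from Step 1, which changes nothing with high probability. Equation (9) gives, for all neurons, all $j$ and all $\tau$,

$$\sum_t\mathbf d_t\mathbf d_t^T\preceq2\bar\Sigma+C\Lambda\ell I,\qquad\sum_td_{tj}^2\le C(H_j+\ell),\tag{19}$$

$$\sum_{t\le\tau}(\rho_{tj}/\hat w_{tj})^2\le CH_j+C\sum_{t\le\tau}\hat w_{tj}^{2(k-2)}+C\ell\sqrt M.\tag{20}$$

The rest of the proof is deterministic on the event that Eqs (17)–(20) hold.

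*Step 5: Ordinary neurons miss the light sources.* Write $b\equiv b(T)$, and let $\theta\in(0,1/2)$ be a small constant. In this step, $C$ does not depend on $\theta$.

Call source $j$ *heavy* if $H_j>\theta^2b$, and *light* otherwise. Let $P$ be the orthogonal projection onto the span of the heavy coordinate axes and the eigenvectors of $\bar\Sigma$ with eigenvalues above $\theta^2M$. By Eq. (14) and $b\le M$, its rank satisfies

$$r\le CB/(\theta^2b).\tag{21}$$

Call a neuron *ordinary* if $|P\boldsymbol\zeta|^2\le M/\ell^3$ at every block boundary. We claim that an ordinary neuron always satisfies

$$\hat w_j^2\le\theta b/M\qquad\text{for every light }j.\tag{22}$$

Assume this at all earlier boundaries. Since $T(b/M)^{k-2}\le M$, the right side of Eq. (20) is at most $C\theta M$ for light $j$. The Cauchy–Schwarz inequality gives $Q_j^2\le C\theta M\sum_t\omega_t^2\hat w_{tj}^2$. Therefore

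$$Q_j^2\le C\theta^2b\quad(j\text{ light}),\qquad|(I-P)\mathbf Q|^2\le\sum_{j\text{ light}}Q_j^2\le C\theta M.$$

Similarly, Eq. (19) gives

$$D_j^2\le C(\theta^2b+\ell)\quad(j\text{ light}),\qquad|(I-P)\mathbf D|^2\le2\theta^2M+o(M).$$

To bound the weight norm from below, we test Eq. (16) against $(I-P)\boldsymbol\zeta$:

$$\mathbf w\cdot(I-P)\boldsymbol\zeta=\sigma|\boldsymbol\zeta|^2+\mathbf Z\cdot\boldsymbol\zeta-(\sigma\boldsymbol\zeta+\mathbf Z)\cdot P\boldsymbol\zeta+\boldsymbol\zeta\cdot(I-P)(\mathbf D+\mathbf Q).$$

By Eq. (17), the first two terms sum to $\sigma M+o(M)$. The third has absolute value at most $C\ell\sqrt M\sqrt{M/\ell^3}=o(M)$, and the fourth at most $C\sqrt\theta M$. For small $\theta$ the total exceeds $\sigma M/2$, so $|\mathbf w|^2\ge\sigma^2M/8$. For light $j$, we conclude that

$$\hat w_j^2\le C(\ell^2+\theta^2b)/M\le\theta b/M,$$

because $\theta$ is small and $b\ge\ell^3$. At the initial boundary the same calculation applies with empty sums. This proves Eq. (22).

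*Step 6: Counting.* Suppose that $J\le M$ light sources are extracted. A neuron extracts at most one source, and by Eq. (22) an ordinary neuron extracts no light source. Hence there are $J$ distinct neurons that are not ordinary. For each, take $\boldsymbol\zeta_i$ at a boundary where $|P\boldsymbol\zeta_i|^2>M/\ell^3$, and put $S\equiv\sum_i\boldsymbol\zeta_i\boldsymbol\zeta_i^T$. Equations (17) and (18) give

$$JM/\ell^3\le\mathrm{tr}(PS)\le\sqrt r\,\|S\|_F\le\sqrt r\left(4JM^2+CJ^2M\ell^2\right)^{1/2}\le C\ell M\sqrt{rJ}.$$

Thus $J\le C\ell^8r$. There are at most $r$ heavy sources, so Eq. (21) yields Eq. (4). ∎

**Proof of Theorem 2.** We use the following inequality for martingale differences $X_i$ and $p\ge2$[23]:

$$\Big\|\sum_iX_i\Big\|_p^2\le(p-1)\sum_i\|X_i\|_p^2.\tag{23}$$

Assign one neuron to each target source $j$, and let $\hat{\mathbf a}_j$ be the vector held by the gate circuit. For this neuron, define

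$$\varrho\equiv\max_{j'\ne j}|w_{j'}|/|w_j|,\qquad\tau\equiv|\mathbf w_{-j}|/|w_j|.$$

*Gated stage.* Treat $R$ neurons at a time, in blocks of $n_1$ samples. The bit $\gamma=\pm1$ for source $j$ has conditional mean $\hat{\mathbf a}_j\cdot\mathbf x/\ell$, clipped to $[-1,1]$. Set $\mathbf w\leftarrow(\ell/n_1)\sum_t\gamma_t\tilde{\mathbf x}_t$.

By Hoeffding's inequality, the clipping bias is smaller than any power of $1/M$. With high probability, each coordinate of $\mathbf w-\hat{\mathbf a}_j$ has absolute value at most $\ell^2/\sqrt{n_1}$. For $c_0\le1/4$, this gives

$$\varrho\le2c_0,\qquad1+\tau\le\bar\tau\equiv2+2\ell^2\sqrt{M/n_1}.\tag{24}$$

*Ungated stage.* All neurons now share $\lceil\ell^2\rceil$ blocks of $\lfloor T/\lceil\ell^2\rceil\rfloor$ samples. In each block, a neuron normalizes $\mathbf w$ and replaces it by the block average of $f(\tilde u)\tilde{\mathbf x}$. Here $f$ is the monic Hermite polynomial of degree $k-1$ for the Gaussian of variance $1+\sigma^2$.

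The moments of $\tilde u$ are Gaussian up to order $k-1$, so $\langle f'(\tilde u)\rangle=0$. The cumulant expansion, which is exact for polynomials, gives

$$\langle f(\tilde u)\tilde x_{j'}\rangle=\sum_{r\ge1}\frac{\kappa_{j'}^{(r+1)}}{r!}w_{j'}^r\langle f^{(r)}(\tilde u)\rangle=\kappa_{j'}^{(k)}w_{j'}^{k-1}.$$

Each coordinate of a summand has $L^p$ norm at most $Cp^{k/2}$. By Eq. (23) with $p=C\ell$, every coordinate of the sampling error is at most $\delta\equiv\ell^{k+2}/\sqrt T$ with high probability.

Because $(M/b(T))^{k-2}=T/M$,

$$\sqrt M\,\delta\,\bar\tau^{k-2}\le C\ell^{k+2}\left(\sqrt{M/T}+\ell^{-(k+3)(k-2)}\right)=o(1).$$

Also $\bar\tau\le\sqrt M$, so $\delta\bar\tau^{k-1}=o(1)$. Under Eq. (24) we have $|w_j|\ge1/\bar\tau$, and the new $j$th coordinate therefore has absolute value at least $\kappa_0|w_j|^{k-1}/2$. For small $c_0$, it follows that

$$\varrho'\le C\varrho^{k-1}+o(1)\le2c_0,$$

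$$\tau'\le C\varrho^{k-2}\tau+C\sqrt M\delta(1+\tau)^{k-1}\le\tau/2+C\sqrt M\delta.$$

Hence Eq. (24) persists, and finally $\tau\le C\sqrt M\delta\le\ell^{k+3}\sqrt{M/T}$. ∎

**Proof of the Corollary.** The value in Eq. (5) satisfies $RT^*=Mb(T^*)$ and $b(T^*)\ge\ell^3$. For $T\le T^*$, we have $B\le RT$ and $b(T)\ge b(T^*)$. Theorem 1 then allows at most $C\ell^8MT/T^*$ extracted sources, so $T\ge T^*/(C\ell^8)$ is necessary.

Conversely, apply Theorem 2 with $J=M$ and $T=T^*\ell^{2k+10}$. Its gated stage takes at most $C(M/R)b(T^*)\ell^{2k+10}=CT$ samples. ∎

**The network of Theorem 3.** We may assume $s_{\max}\ge1$. Put $\lambda_j\equiv2+\kappa_j$, which lies in $[0,\lambda_{\max}]$ for $\lambda_{\max}\equiv(4s_{\max})^4$. Choose $O(\ell)$ values $\mu$ that are $1/\ell$-dense in $[\kappa_0,2-\kappa_0]\cup[2+\kappa_0,\lambda_{\max}]$. Each value has its own module, and the modules are trained in turn. Define

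$$\Omega\equiv2\lambda_{\max},\qquad a\equiv\kappa_0^2/\Omega^2,\qquad m\equiv\lceil2\ell/a\rceil,\qquad L\equiv\lceil\ell^3\rceil,\qquad n\equiv\lceil M^2\ell^{19}\rceil,$$

$$G\equiv\frac{\Omega^2}{\Omega^2-\mu^2},\qquad\delta\equiv\frac1{M^3G^m},\qquad\nu_t\equiv1+(1-a/2)^t\sqrt M,$$

$$y_t\equiv\delta G^t\ell\nu_t,\qquad\Gamma_t\equiv\ell^4\sqrt M\,y_t.$$

At scale $\Gamma_t$, the gate $\gamma=\pm1$ has conditional mean $\mathcal E/\Gamma_t$, clipped to $[-1,1]$. Square brackets denote an average over $n$ fresh samples.

A module has $L$ *gating layers* of $M$ neurons each, all receiving the input $\mathbf x$. They are trained in turn. Each starts at $V=I+\delta Z$, where $Z$ has independent standard Gaussian entries. For $t=0,\dots,m-1$, its rows $V_i$ receive two successive updates

$$V_i\leftarrow V_i+h\,\Gamma_t\,[\gamma\,\tilde v_i\,\tilde{\mathbf x}_i^T],\tag{25}$$

first with $h=-1/(\Omega+\mu)$ and then with $h=1/(\Omega-\mu)$. The gate is computed from the same layer at scale $\Gamma_t$.

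The module also has $\lceil M\ell^2\rceil$ *output neurons*. Each has a uniformly random unit weight vector and a fixed standard Gaussian vector $\mathbf r\in\mathbb R^L$. After the gating layers are frozen, the output neurons simultaneously perform $\lceil\ell^3\rceil$ updates

$$\mathbf w\leftarrow\mathbf w+\frac{\Gamma_m}{\ell\sqrt L\,\mu\,\delta G^m}\sum_{q=1}^Lr_q\,[\gamma\,\tilde u\,\tilde{\mathbf x}]_q,\tag{26}$$

each followed by normalization. In the $q$th average, the gate comes from layer $q$ at scale $\Gamma_m$. In total, there are $O(M\ell^4)$ neurons and $O(\ell^7n)=O(M^2\ell^{26})$ samples.

**Proof of Theorem 3.**

*Step 1: Sampling errors.* Applying Eq. (23) once to a linear form and twice to a quadratic form gives

$$\|\mathbf e\cdot\mathbf s\|_p\le Cp^{3/2}|\mathbf e|,\qquad\|\mathbf s^TY\mathbf s-\mathrm{tr}\,Y\|_p\le Cp^3\|Y\|_F.\tag{27}$$

Let $X$ be one summand of the average in Eq. (25), with its rows assembled into a matrix, or one summand in Eq. (26). While $\|V\|\le2$, Eq. (27) gives $\|\mathbf e^TX\mathbf e'\|_p\le Cp^3$ for all unit vectors $\mathbf e,\mathbf e'$. Hence $\langle XX^T\rangle$ and $\langle X^TX\rangle$ have norm at most $CM$.

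Truncating $\|X\|$ at $M\ell^4$, or a fixed bilinear form at $\ell^4$, has an effect smaller than any power of $1/M$. Bernstein's inequality[22] bounds a sum of independent centered matrices by $C(\sqrt{v\ell}+H\ell)$ with high probability. Here $H$ bounds the norm of each term, and $v$ bounds the norms of the two summed second-moment matrices. Thus

$$\|[X]-\langle X\rangle\|\le C\sqrt{M\ell/n},\qquad|\mathbf e^T([X]-\langle X\rangle)\mathbf e'|\le C\sqrt{\ell/n},\tag{28}$$

for any unit vectors fixed before the block.

*Step 2: The gating layers.* Put $U\equiv VA$ and $Y\equiv(U^TU-I)/2$. Then $\mathcal E=\mathbf s^TY\mathbf s-\mathrm{tr}\,Y$, and independence gives

$$\langle\mathcal E\,\mathbf s\mathbf s^T\rangle=\mathcal TY\equiv2Y+\mathrm{Diag}[\kappa_jY_{jj}].$$

The operator $\mathcal T$ multiplies off-diagonal entries by $2$ and the $j$th diagonal entry by $\lambda_j$.

Suppose that $\|Y\|\le y_t$. By Eq. (27), the clipping bias is negligible. Equation (25) then reads $U'=U+h(U\,\mathcal TY+\Xi)$, where Eq. (28) gives $\|\Xi\|\le C\ell^{-5}y_t$. Fixed bilinear forms of $\Xi$ obey a bound smaller by a factor $\sqrt M$. Consequently,

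$$Y'=Y+h\mathcal TY+\tfrac h2(U^T\Xi+\Xi^TU)+O(y_t^2).$$

Since $y_t\le M^{-2}$, the last term can be absorbed into either error bound.

The two learning rates were chosen so that

$$\Big(1-\frac\lambda{\Omega+\mu}\Big)\Big(1+\frac\lambda{\Omega-\mu}\Big)=G\phi(\lambda),\qquad\phi(\lambda)\equiv1-\frac{(\lambda-\mu)^2}{\Omega^2}.$$

We have $3/4\le\phi\le1$ on $[0,\lambda_{\max}]$, and $\phi(2)\le1-a$. Let $X_t$ now denote $Y/(\delta G^t)$ after $t$ pairs of updates. Provided that $\|Y\|\le y_t$ before both updates of a pair,

$$X_{t+1}=\phi(\mathcal T)X_t+\Xi_t,\qquad\|\Xi_t\|\le C\ell^{-4}\nu_t,\qquad|(\Xi_t)_{jj}|\le C\ell^{-4}.\tag{29}$$

Up to $O(M^{-2})$, the matrix $X_0$ is the symmetric part of $A^TZA$. The diagonal entries $g_j$ of that matrix are independent standard Gaussians. With high probability, $\max_j|g_j|\le C\sqrt\ell$ and the off-diagonal part has norm at most $4\sqrt M$.

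Iterate Eq. (29), using $\nu_{t+1}\ge(1-a/2)\nu_t$. The off-diagonal part of $X_t$ has norm at most $4(1-a)^t\sqrt M+C\ell^{-4}\nu_t$, and its diagonal entries are $\phi(\lambda_j)^tg_j+O(\ell^{-3})$. In particular, $\|X_t\|\le C\sqrt\ell\,\nu_t$. A single update increases this bound by at most a constant factor, so the proviso holds by induction. At $t=m$,

$$\big\|\mathcal TX_m/\mu-\mathrm{Diag}[\psi_jg_j]\big\|\le C\ell^{-3},\qquad\psi_j\equiv(\lambda_j/\mu)\,\phi(\lambda_j)^m.\tag{30}$$

For every $j$,

$$0\le\psi_j\le\exp\left(|\lambda_j-\mu|/\mu-m(\lambda_j-\mu)^2/\Omega^2\right)\le1+C/\ell.$$

If $|\lambda_j-\mu|\le1/\ell$, then also $\psi_j\ge1-C/\ell$.

*Step 3: Each source attracts some neuron.* Fix a source $j$ covered by the theorem and a module with $|\lambda_j-\mu|\le1/\ell$. For every $j'$, collect the Gaussians of the $L$ layers in

$$\mathbf c_{j'}\equiv\psi_{j'}\big(g_{j'}^{(1)},\dots,g_{j'}^{(L)}\big)/\sqrt L.$$

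With high probability, the Gram matrix of these vectors differs from $\mathrm{Diag}[\psi_{j'}^2]$ by at most $C/\ell$ in each entry. Condition on gating layers that satisfy this and Eq. (30).

For an output neuron, put $z_{j'}\equiv\mathbf r\cdot\mathbf c_{j'}$. With high probability, all output neurons have $|\mathbf r|\le2\sqrt L$ and $\max_{j'}|z_{j'}|\le C\sqrt\ell$. In source coordinates, and apart from the negligible clipping bias, the mean of Eq. (26) multiplies $\mathbf w$ by a fixed symmetric matrix

$$S=I+\ell^{-1}\left(\mathrm{Diag}[z_{j'}]+O(\ell^{-3/2})\right).\tag{31}$$

Let $z_*\equiv\sqrt{2\ell}+C_1/\sqrt\ell$. Since $|\mathbf c_j|^2=1+O(1/\ell)$, the event $z_j-z_*\in[\ell^{-1/2},2\ell^{-1/2}]$ has probability at least $c/(M\sqrt\ell)$. Given such a $z_j$, each other $z_{j'}$ is Gaussian with mean $O(\ell^{-1/2})$ and variance at most $1+C/\ell$. For a large constant $C_1$, it exceeds $z_*$ with probability at most $1/(2M)$. So, with conditional probability at least $1/2$, $z_j$ exceeds all the others by at least $\ell^{-1/2}$.

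On this event, $S$ has a leading spectral gap of at least $\Delta\equiv\ell^{-3/2}/2$. By Eq. (31), its leading eigenvector $\mathbf e$ is within angle $C/\ell$ of the $j$th axis. The independent initial weight satisfies $|\mathbf e\cdot\mathbf w|\ge M^{-1/2}$ with probability at least $1/4$. Among $\lceil M\ell^2\rceil$ independent neurons, one has both properties, except with probability $e^{-c\ell^{3/2}}$.

*Step 4: Convergence of that neuron.* This is the noisy power method of Hardt and Price[21]. By Eq. (28), the error in each update has norm at most $\epsilon\equiv C\ell^{-7/2}$, and its component along $\mathbf e$ is at most $\epsilon/\sqrt M$. All eigenvalues of $S$ lie in $[1/2,3/2]$. Let $\lambda$ be the largest, and let $\tau$ be the tangent of the angle between $\mathbf w$ and the line through $\mathbf e$. While $|\mathbf e\cdot\mathbf w|\ge M^{-1/2}$,

$$\tau'\le\frac{(\lambda-\Delta)\tau+\epsilon(1+\tau)}{\lambda-\epsilon}\le(1-\Delta/4)\tau+4\epsilon.$$

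This recursion preserves $\tau\le\sqrt{M-1}$, so it applies at every update. After $\lceil\ell^3\rceil$ updates, $\tau\le C\ell^{-2}$. The weight vector is then within angle $O(1/\ell)$ of $\pm\mathbf a_j$. A union bound over $j$ completes the proof. ∎
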